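\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\paragraph{Proof.}}{\hfill$\square$\medskip}
\newcommand{\LIF}{\mathrm{LIF}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\exc}{\mathrm{exc}}

\title{On the Complexity of Extremal Sparsity for Leaky Integrate-and-Fire:\\
A Threshold at Leak Factor $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without leakage, integrate-and-fire yields a sparsest spike train in the Alexiewicz ball around its input. We ask how hard it is to tell whether Leaky Integrate-and-Fire (LIF) does the same for a given discrete-time signal. If the leak factor $\beta$ is a rational number from a prescribed interval of positive length, given with the input, the problem is in P when the interval lies in $[0,1/2]$ and coNP-complete otherwise. For fixed $\beta>1/2$ the arithmetic of $\beta$ matters. The problem is in P when $1/\beta$ is a Pisot or Salem number, yet it is coNP-hard for a dense set of polynomial-time computable $\beta\in(1/2,1)$. After adding Gaussian noise of inverse-polynomial size to any signal, a sparsest spike train for the noisy signal can be found with high probability in polynomially many operations, for every $\beta$.
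\end{abstract}

\section{Introduction}
An event-based sensor spends energy on every spike it emits, so an analog-to-spike converter should meet its accuracy requirement with as few spikes as possible. Moser and Lunglmayr~\cite{ML} made this precise by measuring accuracy in the weighted Alexiewicz norm and sparsity in the $l_1$-norm, see also~\cite{MWL}. They found that integrate-and-fire is extremally sparse and that Leaky Integrate-and-Fire (LIF) need not be. They solved the relaxation to real spike amplitudes by a simple recursion. To test the extremal sparsity of LIF itself, they enumerated the admissible spike trains of short signals, of which there are in general exponentially many.

In this paper we ask whether this enumeration can be avoided. The answer changes at the leak factor $\beta=1/2$, where the half-life of the membrane potential is one sample. Up to this value, a sparsest spike train for $n$ samples can be computed in $O(n^2)$ operations. In every open subinterval of $(1/2,1)$, by contrast, it is NP-hard to distinguish signals on which LIF is extremal from signals on which it wastes $n^{1-\varepsilon}$ spikes. Each such interval even contains a single, specially constructed, hard value of $\beta$. On the other hand, there are polynomial algorithms whenever $1/\beta$ is a Pisot or Salem number, for example the golden ratio. So, unless P $=$ NP, tractability is not monotone in the leakage.

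We are not aware of earlier work on the complexity of this problem. Closest to our algorithms is the theorem of Frougny and Steiner~\cite{FS} that minimal-weight expansions in a Pisot base are recognized by a finite automaton. Expansions in non-integer bases also underlie the target discounted-sum problem~\cite{BHO} and the cut languages of analog neurons~\cite{SS}. These works concern one target value or one threshold, whereas the Alexiewicz ball imposes a new constraint at every sample. NP-hardness is known for related one-dimensional integer control problems~\cite{SM}, where a knapsack instance is stored in the set of control values. In our problem the effect of a spike is fixed by $\beta$, and the signal can only move the constraints. We therefore store a universal family of instances in $\beta$ itself. The complexity of simulating continuous-time LIF, studied in~\cite{Fono}, is a different question.

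Section~\ref{s:pre} fixes notation. Section~\ref{s:easy} treats the tractable leak factors, and Section~\ref{s:hard} proves hardness, with two constructions deferred to the appendices. Section~\ref{s:noise} considers noisy signals.

\section{Mathematical Preliminaries}
\label{s:pre}
We use the discrete-time model of~\cite{ML} with threshold $\vartheta=1$ and leak factor $\beta=e^{-\alpha}\in[0,1]$. For a signal $f\in\mathbb{R}^n$ put $(Af)_k:=\sum_{j\le k}\beta^{k-j}f_j$. The weighted Alexiewicz norm of $f$ is $\|Af\|_\infty$. The \emph{errors} $u=A(f-s)$ of a spike train $s\in\mathbb{Z}^n$ obey
\begin{equation}
\label{eq:u}
u_0=0,\qquad u_k=\beta u_{k-1}+f_k-s_k .
\end{equation}
We call $s$ \emph{admissible} if $|u_k|<1$ for all $k$, that is, if $s$ lies in the open Alexiewicz unit ball around $f$. Its \emph{cost} is $\|s\|_1$, and a \emph{sparsest} spike train is an admissible one of least cost. LIF chooses $s_k=q(\beta u_{k-1}+f_k)$, where $q$ rounds towards zero. It is extremally sparse for $f$ precisely if
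\[
\gap_\beta(f):=\|\LIF_\beta(f)\|_1-\min\{\|s\|_1: s\text{ admissible}\}
\]
vanishes.

By \emph{operations} we mean arithmetic operations, comparisons and roundings of real numbers. \emph{Polynomial time} refers to Turing machines with rational input in binary. A real number is \emph{polynomial-time computable} if it can be approximated to within $2^{-k}$ in time polynomial in $k$. A real algebraic integer greater than $1$ is a \emph{Pisot number} if its other conjugates lie in the open unit disc. It is a \emph{Salem number} if they lie in the closed disc, with at least one on the boundary.

\section{Sparsest Spike Trains in Polynomial Time}
\label{s:easy}
Forward in time, (\ref{eq:u}) generally offers two admissible choices at each step, whatever $\beta$ is. The leakage becomes visible when we count predecessors instead.

\begin{theorem}[Tractable Leak Factors]
\label{th:easy}
A sparsest spike train for $f\in\mathbb{R}^n$ can be computed
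\begin{itemize}
\item[(i)] in $O(n^2)$ operations if $\beta\le 1/2$;
\item[(ii)] in $O_\beta(n^2)$ operations if $1/\beta$ is a Pisot number;
\item[(iii)] in $O_\beta(n^{\nu+1})$ operations if $1/\beta$ is a Salem number of degree $\nu$.
\end{itemize}
For rational $f$ the algorithm runs in polynomial time, with rational $\beta$ as part of the input in (i) and with fixed $\beta$ in (ii) and (iii).
\end{theorem}

\begin{proof}
For $\beta=0$ the samples decouple and LIF is optimal, so let $\beta>0$. Let $V_k(u)$ be the least cost of an admissible continuation from $u_k=u\in(-1,1)$. Then $V_n=0$ and
\[
V_{k-1}(u)=\min\{|s|+V_k(\beta u+f_k-s):\ s\in\mathbb{Z},\ |\beta u+f_k-s|<1\}.
\]
Define $D_n:=\emptyset$ and
\[
D_{k-1}:=\{u\in(-1,1):\ \beta u+f_k\in (D_k\cup\{0\})+\mathbb{Z}\}.
\]
On a component of $(-1,1)\setminus D_{k-1}$ the two admissible values of $s$ do not change, and neither successor meets $D_k$. By induction, $V_k$ is constant on each component of $(-1,1)\setminus D_k$. We store its values on these components and at the points of $D_k$ in a sorted table. The table for $V_{k-1}$ results from merging a bounded number of affine copies of the table for $V_k$. A forward pass then recovers a minimizer. Altogether this takes $O(\sum_k(1+|D_k|))$ operations.

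If $\beta\le1/2$, the open interval $(f_k-\beta,f_k+\beta)$ meets each coset of $\mathbb{Z}$ at most once. Hence $|D_{k-1}|\le|D_k|+1$, which proves (i).

For (ii) and (iii) we use Garsia's separation argument~\cite{Garsia}. From each $u\in D_k$, some admissible continuation reaches error $0$ at a time $l>k$. If $u\ne u'$ do so at the same time $l$, then subtracting their recursions gives
\[
u-u'=\sum_{j=1}^{l-k}e_j\beta^{-j},\qquad e_j\in\mathbb{Z},\ |e_j|\le3 .
\]
This is a nonzero algebraic integer of $\mathbb{Q}(\beta)$, so the product of its images under all embeddings of that field has modulus at least $1$. The images other than $u-u'$ are $O_\beta(1)$ in the Pisot case and at most $3n$ in modulus in the Salem case. Thus $|u-u'|\ge c_\beta>0$, respectively $|u-u'|\ge(3n)^{1-\nu}$. Summing over $l$ gives $|D_k|=O_\beta(n)$, respectively $|D_k|=O_\beta(n^\nu)$.

All points of $D_k$ have the form $\sum_j\beta^{-j}(s_{k+j}-f_{k+j})$ with $|s_i-f_i|<2$. For rational $f$ they therefore have polynomial bit size in $\mathbb{Q}$, respectively in the fixed field $\mathbb{Q}(\beta)$, where exact arithmetic and comparison take polynomial time.
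\end{proof}

\section{Hardness of the Extremal Sparsity Property}
\label{s:hard}
The range $\beta\le1/2$ in Theorem~\ref{th:easy} cannot be enlarged by any interval, unless P $=$ NP.

\begin{theorem}[Hard Leak Factors]
\label{th:hard}
Every nonempty open interval $J\subset(1/2,1)$ contains a polynomial-time computable $\beta$ with the following property. For each $\varepsilon>0$ it is NP-hard to distinguish, for $f\in\mathbb{Q}^n$ with $\|f\|_\infty<3$, between
\[
\gap_\beta(f)\ge n^{1-\varepsilon}\qquad\text{and}\qquad\gap_\beta(f)=0 .
\]
The same holds if the leak factor is instead a rational number in $J$ given with the input.
\end{theorem}

For rational data, an admissible train of smaller cost than LIF can be verified in polynomial time. Theorems~\ref{th:easy} and~\ref{th:hard} therefore give a dichotomy.

\begin{corollary}[Threshold at $1/2$]
Let $I\subset[0,1]$ be an interval of positive length. Given rational $\beta\in I$ and rational $f$, deciding whether LIF is extremally sparse is in P if $I\subset[0,1/2]$, and is coNP-complete otherwise.
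\end{corollary}

The rest of this section proves Theorem~\ref{th:hard}. We build a signal that offers many independent binary choices, each exactly as expensive as following LIF. At the end of the signal one spike can be saved, provided that the accumulated effect of the choices hits a narrow target.

\subsection{Blocks and Switches}
It is convenient to prescribe the behavior of LIF and to derive the signal from it. A \emph{block} of length $m$ is a pair $(t,w)\in\{-1,0,1\}^m\times(-1,1)^m$ with $t_kw_k>0$ whenever $t_k\neq0$. Since $q(t_k+w_k)=t_k$, the signal
\begin{equation}
\label{eq:f}
f_k:=t_k+w_k-\beta w_{k-1},\qquad w_0:=0,
\end{equation}
has $\LIF_\beta(f)=t$, with errors $w$. A competitor $s=t+e$, $e\in\mathbb{Z}^m$, has errors $w_k-d_k$, where the \emph{deviation} $d$ satisfies
\[
d_k=\beta d_{k-1}+e_k .
\]
For a whole signal $d_0=0$. As we will concatenate blocks, we also allow an arbitrary \emph{entry value} $d_0$. The \emph{error}, \emph{excess} and \emph{effect} of the word $e$ are
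\[
\err(e):=\max_{1\le k\le m}|w_k-d_k|,\qquad
\exc(e):=\|t+e\|_1-\|t\|_1,\qquad
E_e(x):=\sum_{k=1}^m e_kx^{m-k}.
\]
Thus $d_m=\beta^md_0+E_e(\beta)$, and excesses add under concatenation. A \emph{rest} is a block with $t=w=0$. On a rest, $\exc(e)=\|e\|_1$.

A block is a \emph{switch at $b\in(1/2,1)$ with option set $\mathcal{T}$} if for $\beta=b$ the following hold:
\begin{itemize}
\item[(S1)] For every entry value, $\err(e)\le1$ implies $\exc(e)\ge0$.
\item[(S2)] For entry value $0$, the words with $\err(e)\le1$ and $\exc(e)=0$ are exactly those in $\mathcal{T}$, and they all have $\err(e)<1$.
\end{itemize}
Note that $0\in\mathcal{T}$, and that $(-t,-w)$ is a switch with option set $-\mathcal{T}$.

Only finitely many words have $\exc(e)\le0$. For each of them, $\err(e)$ is continuous in $(\beta,d_0)$ and tends to infinity with $|d_0|$, uniformly in $\beta\in[1/2,1]$. Consequently every sufficiently small $\rho>0$ is a \emph{margin} of the switch, meaning that for all $|\beta-b|\le\rho$:
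\begin{itemize}
\item[(M1)] For every entry value, $\err(e)\le1+\rho$ implies $\exc(e)\ge0$.
\item[(M2)] For $|d_0|\le\rho$, every word with $\err(e)\le1+\rho$ and $\exc(e)=0$ lies in $\mathcal{T}$, and every $e\in\mathcal{T}$ has $\err(e)\le1-\rho$.
\end{itemize}

The simplest switch allows a spike to be fired one sample early.

\begin{lemma}
\label{lem:Y}
The block $\mathsf{Y}$ with $t=(0,0,1)$ and $w=(-\frac34,\frac12,\frac14)$ is a switch at every $b\in(1/2,1)$. Its only nonzero option is $(0,1,-1)$, with effect $x-1$.
\end{lemma}

\begin{proof}
The bound $\err(e)\le1$ requires $d_1\le1/4$ and $d_3\ge-3/4$. For $s=t+e=0$ we would get $d_3=b^2d_1-1<-3/4$, which proves (S1). Now let $d_0=0$ and $\|s\|_1=1$. A negative spike gives $d_3<-1$, and $s=(1,0,0)$ gives $d_1=1$. The two remaining trains have deviations $(0,0,0)$ and $(0,1,b-1)$, both with error less than $1$.
\end{proof}

We also need a switch whose effect can be tuned through zero by varying the leak factor. This is where $\beta>1/2$ is essential. Two admissible trains with different errors can have equal errors one step later only if the difference was at least $1/\beta$, whereas it is always less than $2$.

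\begin{lemma}
\label{lem:X}
There are $b_1\in J$ and a switch $\mathsf{X}$ at $b_1$ with rational entries and exactly one nonzero option. The effect $P$ of this option satisfies $P(b_1)=0$ and $P(x)>0$ for all $x>b_1$ sufficiently close to $b_1$.
\end{lemma}

The proof is given in Appendices A and B.

\subsection{A Comparator}
The next block saves one spike if it is entered near a target $T$. Put $\gamma=\gamma(\beta):=\beta^2(1-\beta)/2$, so that $\gamma<1/12$.

\begin{lemma}
\label{lem:C}
Let $\beta\in(1/2,1)$ and $0<8\delta\le T\le\gamma/4$. Consider the block with $t=(1,-1,0,0)$ and
\[
w=\bigl(\beta T-\delta,\ \ -\beta+\beta^2T+\delta,\ \ \tfrac23+\beta(1-\beta)+\beta^3T,\ \ -1+\gamma+\beta^4T\bigr).
\]
\begin{itemize}
\item[(i)] For every entry value, $\err(e)\le1+\delta$ implies $\exc(e)\ge-1$.
\item[(ii)] If $|d_0|\le\gamma/4$, $\err(e)\le1+\delta$ and $\exc(e)=-1$, then $|d_0-T|\le8\delta$.
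\item[(iii)] If $|d_0-T|\le\delta/2$, some $e$ has $\exc(e)=-1$, $\err(e)\le1-\delta/2$ and $|d_4|<1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s=t+e$, $z_0:=d_0-T$ and $z_k:=\beta z_{k-1}+s_k$. Substitution gives
\[
w-d=(1-\delta,\ -1+\delta,\ \tfrac23,\ -1-\gamma)-(z_1,z_2,z_3,z_4).
\]
So $\err(e)\le1+\delta$ implies
\begin{equation}
\label{eq:z}
z_1\ge-2\delta,\qquad z_2\le2\delta,\qquad z_3\ge-\tfrac13-\delta,\qquad z_4\le-\gamma+\delta .
\end{equation}
For $s=0$ the first and last inequalities contradict $3\delta<\gamma$. This proves (i).

In (ii) we have $\|s\|_1=1$ and $|z_0|<1/24$. A positive spike at time $1$ or $2$ violates the second inequality of (\ref{eq:z}). A negative spike violates the first if it occurs at time $1$, and the third if it occurs at time $2$. Hence $s_1=s_2=0$, and the first two inequalities give $|z_0|\le8\delta$.

For (iii) take $s=(0,0,0,-1)$. The error bound follows from $|z_0|\le\delta/2$, and $d_4=-1+2\gamma+\beta^4d_0\in(-1,0)$.
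\end{proof}

\subsection{Storing All Instances in the Leak Factor}
For $m\ge4$ list the three-element subsets of $\{1,\dots,m\}$ as $S_1,\dots,S_M$ in lexicographic order. We use the familiar quadratic Sidon sequence $\zeta_r:=r+2Mr^2$, $1\le r\le M$. With $Z:=\zeta_M$ define
\[
v_r:=2m\zeta_r,\qquad a_i:=6mZ+2i-1,\qquad
\Gamma_m:=\{a_i-v_r:\ 1\le r\le M,\ i\in S_r\},\qquad N_m:=10mZ .
\]
The elements of $\Gamma_m$ are odd and lie in $(4mZ,8mZ)$, and $N_m=O(m^{10})$. Let
\[
m_0:=4,\qquad m_{j+1}:=N_{m_j},\qquad \Gamma:=\bigcup_{j\ge0}\Gamma_{m_j}.
\]
Up to $N_m$, the translates $v_r+\Gamma$ overlap exactly as the sets $S_r$ do.

\begin{lemma}
\label{lem:G}
Let $m=m_j$ and $N=N_m$. Then $\Gamma\cap(N,4N]=\emptyset$. The sums $v_r+g$ with $1\le r\le M$ and $g\in\Gamma\cap[1,N]$ are odd and smaller than $N$. The number $a_i$ arises from exactly those $r$ with $i\in S_r$. Every other number arises from at most one pair $(r,g)$.
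\end{lemma}

\begin{proof}
Elements of earlier levels of $\Gamma$ are smaller than $m$, and those of later levels exceed $4N$. This and $v_r\le2mZ$ give the first two claims. If $g<m$, the sum is below $4mZ$ and determines $(r,g)$ on division by $2m$. Otherwise $g=a_i-v_{r'}$ with $i\in S_{r'}$, and
\[
v_r+g=6mZ+2m(\zeta_r-\zeta_{r'})+2i-1>4mZ .
\]
This number determines $i$ and $\zeta_r-\zeta_{r'}=(r-r')(1+2M(r+r'))$. If $r=r'$, it equals $a_i$. If $r\ne r'$, reducing the difference modulo $2M$ yields $r-r'$, and division then yields $r+r'$.
\end{proof}

Let $p_0\ge3$ bound the length of $\mathsf{X}$. Let $\rho\le1/4$ be a common margin of $\mathsf{X}$ and $\mathsf{Y}$ at $b_1$, so small that in both blocks $|w_k|\ge\rho$ whenever $t_k\ne0$. Choose $b_2\in J\cap(b_1,b_1+\rho]$ with $P(b_2)>0$. For an integer $p>p_0$ put
\[
\Phi(x):=P(x)-(1-x)\sum_{g\in\Gamma}x^{pg}.
\]
Then $\Phi(b_1)<0$. We fix $p$ so large that $\Phi(b_2)>0$ and
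\begin{equation}
\label{eq:p}
3\,b_2^{\,p-p_0}\le\min\{\rho,\gamma(x)/4\}\qquad\text{for all }x\in[b_1,b_2].
\end{equation}
Our leak factor $\beta\in(b_1,b_2)$ is a zero at which the analytic function $\Phi$ changes sign. With $\lambda:=\beta^p$ we have $\lambda<1/100$ and
\begin{equation}
\label{eq:key}
P(\beta)=(1-\beta)\sum_{g\in\Gamma}\lambda^g .
\end{equation}
In words, one use of $\mathsf{X}$ cancels uses of $\mathsf{Y}$ made $pg$ samples earlier, for all $g\in\Gamma$ together.

This $\beta$ is polynomial-time computable. The set $\Gamma\cap[1,k]$ can be listed in time polynomial in $k$, so $\Phi$ can be evaluated to $k$ bits on $[b_1,b_2]$ in polynomial time. On a fixed interval around $\beta$ with rational endpoints we have $|\Phi(x)|\ge c|x-\beta|^\mu$, where $c>0$ and $\mu$ is the order of the zero. An evaluation to $O(k)$ bits thus either determines the sign of $\Phi(x)$ or shows $|x-\beta|\le2^{-k}$, and bisection applies.

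\subsection{The Reduction}
We reduce from Exact Cover by 3-Sets. An instance is a family of triples in $\{1,\dots,m'\}$, $m'\ge3$, and the question is whether some subfamily partitions this set. The problem is NP-complete even if every element lies in at most three triples~\cite[Problem SP2]{GJ}, which we assume. Let $m$ be the least $m_j\ge m'$ and let $N=N_m$. Both are polynomial in $m'$. Write the family as $\{S_r:r\in\mathcal{R}\}$ and put
\[
\Lambda:=\{v_r+g:\ r\in\mathcal{R},\ g\in\Gamma\cap[1,N]\}\setminus\{a_1,\dots,a_m\}.
\]
By Lemma~\ref{lem:G}, each $l\in\Lambda$ comes from a unique $r=r(l)$.

We build a block $\mathsf{B}$ from periods of $p$ samples, labeled $3N,3N-1,\dots,0$ in order of time. For $r\in\mathcal{R}$, period $v_r$ is a rest followed by $\mathsf{X}$. For $l\in\Lambda$, period $l$ is a rest followed by $\mathsf{Y}$. There is no conflict, since $v_r$ is even and $l$ is odd. All other periods, including period $0$, are rests. After period $0$ we append the comparator with
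\[
T:=(1-\beta)\sum_{i=1}^{m'}\lambda^{a_i},\qquad \delta:=(1-\beta)\lambda^{2N}.
\]
By (\ref{eq:p}) and $a_i<N$, we have $8\delta\le T\le\gamma/4$ and $\delta\le\rho$.

\paragraph{Effect of the choices.}
Suppose $\mathsf{B}$ is entered with $|d_0|\le3$, and that $e$ vanishes on all rests and is an option on every switch. Let $x_r,y_l\in\{0,1\}$ indicate the nonzero options. The comparator is then entered with
\[
d^*=\lambda^{3N+1}d_0+P(\beta)\sum_{r\in\mathcal{R}}x_r\lambda^{v_r}-(1-\beta)\sum_{l\in\Lambda}y_l\lambda^l .
\]
By (\ref{eq:key}), Lemma~\ref{lem:G} and $3\lambda\le1-\beta$,
\[
\Bigl|\frac{d^*-T}{1-\beta}-\sum_{l<N}c_l\lambda^l\Bigr|\le2\lambda^{3N},
\]
where
\[
c_{a_i}=\sum_{r\in\mathcal{R}:\,i\in S_r}x_r-1\quad(i\le m'),\qquad
c_l=x_{r(l)}-y_l\quad(l\in\Lambda),
\]
and all other $c_l$ are zero. The $c_l$ are integers of modulus at most $2$. If they do not all vanish, the first nonzero term dominates and $|\sum_lc_l\lambda^l|\ge0.9\lambda^N$. Therefore
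\begin{equation}
\label{eq:dich}
|d^*-T|\le\delta/2\ \text{ if all }c_l=0,\qquad |d^*-T|>8\delta\ \text{ otherwise.}
\end{equation}
Moreover, all $c_l$ vanish if and only if $x$ is an exact cover and $y_l=x_{r(l)}$ for all $l\in\Lambda$.

\paragraph{If there is no exact cover.}
Let $|d_0|\le3$ and $\err(e)\le1+\delta$ on $\mathsf{B}$, so that all $|d_k|\le3$. Suppose $\exc(e)<0$. By (M1) and Lemma~\ref{lem:C}(i), the comparator has excess $-1$ and every other part has excess $0$. In particular, $e$ vanishes on the rests. By (\ref{eq:p}), each switch is then entered with $|d|\le\rho$, and $|d^*|\le\gamma/4$. By (M2), $e$ is an option on every switch. Lemma~\ref{lem:C}(ii) and (\ref{eq:dich}) now produce an exact cover, a contradiction. Hence $\exc(e)\ge0$.

\paragraph{If there is an exact cover.}
Let $|d_0|<1$, choose the options so that all $c_l$ vanish, and take $e=0$ on the rests. Inductively, each switch is entered with $|d|\le\rho$, has error at most $1-\rho$, and is left with $|d|\le\rho+1-\beta<1$, where we use $0<P(\beta)<1-\beta$. The error on the rests is thus at most $\beta$. By (\ref{eq:dich}) and Lemma~\ref{lem:C}(iii), we obtain a word on $\mathsf{B}$ with excess $-1$, error at most $1-\delta/2$, and final deviation in $(-1,1)$.

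\paragraph{Repetition and rounding.}
Let $n_0$ be the length of $\mathsf{B}$. Concatenate $R:=n_0^{\lceil1/\varepsilon\rceil}$ copies and define $f$ by (\ref{eq:f}). Its length is $n=Rn_0$, and $R\ge n^{1-\varepsilon}$. Applying the preceding arguments to each copy shows:
\begin{itemize}
\item With an exact cover, some train with all errors at most $1-\delta/2$ in modulus costs $\|t\|_1-R$.
\item Without one, every train with all errors at most $1+\delta$ in modulus costs at least $\|t\|_1$.
\end{itemize}
By construction $|w_k|\le1-\delta$ for all $k$, and $|w_k|\ge\delta$ whenever $t_k\neq0$.

Put $\tau:=\delta/(16n^2)$. Let $\tilde f\in\mathbb{Q}^n$ and $\tilde\beta\in J$ satisfy $\|\tilde f-f\|_\infty\le\tau$ and $|\tilde\beta-\beta|\le\tau$. A train that is admissible for $(\beta,f)$ or for $(\tilde\beta,\tilde f)$ has $\|s-f\|_\infty\le3$. Its errors in the two settings hence differ by at most $n\tau+3n^2\tau\le\delta/4$. In particular, $t$ and its new errors still form a block, so $\LIF_{\tilde\beta}(\tilde f)=t$ and $\|\tilde f\|_\infty<3$. It follows that $\gap_{\tilde\beta}(\tilde f)\ge R$ if there is an exact cover, and $\gap_{\tilde\beta}(\tilde f)=0$ otherwise.

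Since $\log(1/\tau)$ is polynomial in $m'$ and $\beta$ is polynomial-time computable, such an $\tilde f$ can be computed in polynomial time. Taking $\tilde\beta=\beta$ proves the first statement of Theorem~\ref{th:hard}. Taking a rational approximation of $\beta$ proves the second.\hfill$\square$

\section{Sparsity in the Presence of Noise}
\label{s:noise}
In~\cite{ML} it is observed numerically that a little Gaussian noise destroys their counterexample to extremal sparsity. Noise also removes the computational obstruction. Our proof combines state-space trimming~\cite{IK} with a gap argument in the spirit of Beier and V\"ocking~\cite{BV}.

\begin{theorem}[Noisy Signals]
\label{th:noise}
Let $\beta\in[0,1]$, $\sigma,\varepsilon\in(0,1]$ and $f=\bar f+\sigma\xi$, where $\bar f\in\mathbb{R}^n$ is arbitrary and $\xi$ is a standard Gaussian vector. Given $f,\beta,\sigma,\varepsilon$, one can compute in $O(n^4/(\sigma\varepsilon))$ operations an admissible spike train for $f$ that is sparsest with probability at least $1-\varepsilon$.
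\end{theorem}

\begin{proof}
For $0<\eta\le1/4$ divide $(-1,1)$ into $O(n/\eta)$ cells of length at most $\eta/n$. At each time, extend the stored prefixes in all admissible ways, and keep in each cell one cheapest prefix whose last error lies there. Finally return a cheapest stored train. This takes $O(n^2/\eta)$ operations. Suppose all errors of a train $s$ are below $1-\eta$ in modulus. By induction on $k$, extending by $s_k$ each time, some stored prefix costs at most $|s_1|+\dots+|s_k|$ and has its last error within $k\eta/n$ of that of $s$. So the output costs at most $\|s\|_1$.

Put $F:=Af$. Let $C_k$ be the least cost, possibly infinite, subject to $|F_j-(As)_j|<1$ for $j\le k$ and $|F_j-(As)_j|<1-\eta$ for $j>k$. The output costs at most $C_0$, and the optimum is $C_n$. It suffices to show
\begin{equation}
\label{eq:hyb}
\Pr(C_k<C_{k-1})=O(n\eta/\sigma),
\end{equation}
since we may then take $\eta$ to be a small constant times $\sigma\varepsilon/n^2$.

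Condition on all $F_j$ with $j\ne k$. Then $F_k$ is Gaussian with variance at least $\sigma^2/(1+\beta^2)\ge\sigma^2/2$. Fix $z\in\frac12\mathbb{Z}$, and consider the finitely many trains that satisfy the constraints for $j\ne k$ and have $|(As)_k-z|<2$. Two of them differ by less than $8$ in each coordinate, so they have $O(n)$ different costs. For each cost, mark the attained value of $(As)_k$ nearest to $z$ on either side. These $O(n)$ marks do not depend on $F_k$.

Suppose $F_k\in[z,z+\frac12)$ and $C_k<C_{k-1}$. Among the trains considered, one of cost $C_k$ has $|F_k-(As)_k|<1$, but none of that cost has $|F_k-(As)_k|<1-\eta$. Some mark for this cost lies between $z$ and that train's value, so its distance from $F_k$ is in $[1-\eta,1)$. This confines $F_k$ to a subset of $[z,z+\frac12)$ of measure $O(n\eta)$. The suprema of the conditional density over these intervals sum to $O(1/\sigma)$, which proves (\ref{eq:hyb}).
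\end{proof}

\section{Conclusion}
For discrete-time signals we determined the intervals of leak factors on which the extremal sparsity of LIF can be decided in polynomial time. Unless P $=$ NP, they are the subintervals of $[0,1/2]$. Above this threshold, different admissible spike trains can merge, and a slightly detuned merger suffices to encode exact cover. The hard leak factors accumulate at every point of $[1/2,1]$, including the non-leaky case and the tractable Pisot and Salem values. Our hard instances use exponentially fine amplitudes, and Theorem~\ref{th:noise} shows that the hardness does not survive Gaussian noise of inverse-polynomial size. We have not classified all individual leak factors. In particular, the complexity for a fixed rational value such as $\beta=4/5$ remains open.

\section*{Appendix A: A Dense Set of Mergers}
\begin{lemma}
\label{lem:merge}
There are $b_0\in J$, a power of two $L\ge4$ and a word $h\in\{-1,1\}^L$ whose deviation at $\beta=b_0$, started from $0$, satisfies
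\[
d_L=0,\qquad |d_k|<2\ \text{ for all }k,\qquad |d_k|<1\ \text{ for }2\le k\le L/2+1 .
\]
The number $b_0$ is an algebraic integer, and $\sum_ke_k$ is even for every integer word $e$ with $E_e(b_0)=0$.
\end{lemma}

\begin{proof}
We start with a standard argument on signed expansions. For $x\in J$ set $y_0:=0$ and $y_{i+1}:=(y_i-\sigma_i)/x$, where $\sigma_i=1$ if $y_i\ge0$ and $\sigma_i=-1$ otherwise. Since $x>1/2$, induction gives $|y_i|\le1/x$. Also $\sum_{i<\ell}\sigma_ix^i=-x^\ell y_\ell$. If no $y_i$ with $i\ge1$ vanished on $J$, then inductively each $y_i$ would be continuous and each $\sigma_i$ constant on $J$. The nonzero power series $\sum_i\sigma_ix^i$ would then vanish on $J$, which is impossible. So $y_\ell(b)=0$ for some $b\in J$ and $\ell\ge1$. At $b$, the deviation of the word $g:=(\sigma_{\ell-1},\dots,\sigma_0)$ runs through $y_\ell,\dots,y_0$. It goes from $0$ to $0$ and is bounded by $1/b$.

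Now consider the words $h$ that consist of an alternating $\pm1$ word $r$ of length $m\ge2$, followed by $j\ge1$ copies of $g$. At $b$, the alternating part has $|d_1|=1$ and $|d_{k+1}|=1-b|d_k|$. Hence
\[
0<|d_k|\le c:=1-b+b^2<1\qquad(2\le k\le m).
\]
After $i\ge1$ further steps,
\begin{equation}
\label{eq:min}
|d_{m+i}|\le\min\{1+b+\dots+b^{i-1}+cb^i,\ \ 1/b+cb^i\}.
\end{equation}
If $b^{i+1}\ge2b-1$, the first expression is less than $(1-b^{i+1})/(1-b)\le2$. Otherwise the second is less than $(1+b^{i+1})/b<2$. As the second tends to $1/b<2$, the right side of (\ref{eq:min}) has a supremum below $2$, independent of $m$ and $j$.

As a function of the leak factor $x$, each $d_k$ has derivative at most $(1-x)^{-2}$ in modulus. We can therefore choose $b'>b$ in $J$ with $E_g(b')\ne0$ such that, throughout $[b,b']$, all these words satisfy $|d_k|<2$ for all $k$ and $|d_k|<1$ for $2\le k\le m$. We have
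\[
E_h(x)=x^{j\ell}E_r(x)+(1+x^\ell+\dots+x^{(j-1)\ell})E_g(x).
\]
Fix $j$ with $(b')^{j\ell}<|E_g(b')|$, so that $E_h(b')$ has the sign of $E_g(b')$. Choose $m\ge j\ell+2$ such that $L:=m+j\ell$ is a power of two. Then $m\ge L/2+1$. Finally, choose the overall sign of $r$ so that $E_h(b)=b^{j\ell}E_r(b)$ has the sign opposite to $E_g(b')$. Any zero $b_0\in(b,b')$ of $E_h$ satisfies the first claim.

The leading coefficient of $E_h$ is $\pm1$, so the monic minimal polynomial $Q$ of $b_0$ has integer coefficients and divides $E_h$ in $\mathbb{Z}[x]$. Since $L$ is a power of two,
\[
E_h(x)\equiv1+x+\dots+x^{L-1}\equiv(x+1)^{L-1}\pmod 2 .
\]
Thus $Q$ is a positive power of $x+1$ modulo $2$, and $Q(1)$ is even. If $E_e(b_0)=0$, then $Q$ divides $E_e$ in $\mathbb{Z}[x]$, so $\sum_ke_k=E_e(1)$ is even.
\end{proof}

\section*{Appendix B: Proof of Lemma~\ref{lem:X}}
Take $b_0$, $L$ and $h$ from Lemma~\ref{lem:merge}, and write $d^h$ for the deviation of $h$. We first build a switch $\mathsf{K}$ at $b_0$ that has a nonzero option and all of whose options have effect zero at $b_0$. It consists of a core between two alternating flanks. The flanks use the mechanism of the counterexample in~\cite{ML}: a deviation that is not small has to be paid for at every sample.

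\paragraph{Step 1: Producing a tie.}
The core has indices $1,\dots,L$, and each flank has $L+2$ further indices. On the core choose nonzero rationals $w_k\in(-1,1)$ with $|w_k-d^h_k|<1$, and with $w_kh_k<0$ for $2\le k\le L/2+1$. Both are possible by Lemma~\ref{lem:merge}.

Let $\mathcal{E}$ be the finite set of integer words $e$ on the whole index range with $\|e\|_1\le L$ whose deviation at $b_0$, started from $0$, ends at $0$ and satisfies
\begin{equation}
\label{eq:E}
|w_k-d_k|<1\ \text{ on the core},\qquad 0\le(-1)^kd_k<2\ \text{ on the flanks}.
\end{equation}
It contains $0$ and the word $h$ padded with zeros. For $0\le j\le L/2$ let $t^{(j)}_k:=-h_k$ for $2\le k\le j+1$, and $t^{(j)}_k:=0$ elsewhere. Define
\[
\phi(j):=\min_{e\in\mathcal{E}\setminus\{0\}}\bigl(\|t^{(j)}+e\|_1-\|t^{(j)}\|_1\bigr).
\]
Each term has the parity of $\sum_ke_k$, so $\phi(j)$ is even by Lemma~\ref{lem:merge}. We have $\phi(0)>0$ and $|\phi(j+1)-\phi(j)|\le2$, and the word $h$ shows $\phi(L/2)\le0$. Hence $\phi(j)=0$ for some $j$. Put $t:=t^{(j)}$ for this $j$. Then all words of $\mathcal{E}$ have nonnegative excess, and $\mathcal{T}:=\{e\in\mathcal{E}:\exc(e)=0\}$ contains a nonzero word.

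\paragraph{Step 2: Excluding all other words.}
Let $\Delta$ be the finite set of deviation values at $b_0$, started from $0$, of all words on this index range with $\|e\|_1\le L$. Its elements are algebraic integers, so it contains none of the non-integer rationals $w_k\pm1$ of the core. Choose a rational $\kappa\in(0,1)$ so small that no $y\in\Delta$ satisfies any of
\begin{equation}
\label{eq:kappa}
0<|y|\le2\kappa,\qquad 2-\kappa\le|y|<2,\qquad 1\le|y-w_k|\le1+\kappa\quad(1\le k\le L).
\end{equation}
On the flanks put $w_k:=(-1)^k(1-\kappa)$. This completes the block $\mathsf{K}=(t,w)$. On the flanks, $|w_k-d_k|\le1$ means
\begin{equation}
\label{eq:flank}
-\kappa\le(-1)^kd_k\le2-\kappa .
\end{equation}
By (\ref{eq:E}) and (\ref{eq:kappa}), every word of $\mathcal{E}$ has error less than $1$ for entry value $0$.

Conversely, let $\err(e)\le1$ and $\exc(e)\le0$ for some entry value. Then $\|e\|_1\le2\|t\|_1\le L$. So there are indices $a$ in the left flank and $a'$ in the right flank, neither the first of its flank, with $e_a=e_{a'}=0$. Since $d_a=b_0d_{a-1}$, the lower bounds in (\ref{eq:flank}) at $a-1$ and $a$ give $|d_a|\le\kappa$. Likewise $|d_{a'}|\le\kappa$.

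Let $e'$ agree with $e$ on $(a,a']$ and vanish elsewhere, and let $d'$ be its deviation started from $0$. For $a<k\le a'$ we have $d'_k\in\Delta$ and $|d_k-d'_k|=b_0^{k-a}|d_a|<\kappa$. In this range, $|w_k-d'_k|<1+\kappa$ on the core and $-2\kappa<(-1)^kd'_k<2$ on the flanks, and $|d'_{a'}|<2\kappa$. By (\ref{eq:kappa}), $d'$ satisfies (\ref{eq:E}) there and $d'_{a'}=0$. So $d'$ vanishes outside this range, and $e'\in\mathcal{E}$. As $t=0$ on the flanks,
\[
0\ge\exc(e)=\exc(e')+\|e-e'\|_1,\qquad \exc(e')\ge0 .
\]
Thus $e=e'\in\mathcal{T}$. This proves (S1) and (S2) for $\mathsf{K}$.

\paragraph{Step 3: Isolating one option.}
Let $\rho$ be a margin of $\mathsf{K}$ and let $m$ be its length. Choose $b'\in J\cap(b_0,b_0+\rho]$ such that the distinct polynomials $E_e$, $e\in\mathcal{T}$, take pairwise distinct values at every point of $(b_0,b']$. Fix a nonzero $e^*\in\mathcal{T}$. Negating $\mathsf{K}$ if necessary, we have $E_{e^*}>0$ on $(b_0,b']$. Take $R$ so large that $(b')^R\le\rho$ and $(b')^R<E_{e^*}(b')$. Since $E_{e^*}(b_0)=0$, the intermediate value theorem gives $b_1\in(b_0,b')$ with
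\[
E_{e^*}(b_1)=(1-b_1)\,b_1^{R+m}.
\]
Concatenate $\mathsf{Y}$, a rest of length $R$, and $\mathsf{K}$. By Lemma~\ref{lem:Y}, (M1) and (M2), this is a switch at $b_1$. Its options correspond to the pairs $(y,e)\in\{0,1\}\times\mathcal{T}$, where $y$ indicates the option of $\mathsf{Y}$. Their effects at $b_1$ are $E_e(b_1)-yE_{e^*}(b_1)$. By the choice of $b'$, these vanish only for $(0,0)$ and $(1,e^*)$.

Append two samples with $t=(0,0)$ and $w=(1-\kappa',-1+\kappa')$. Their excess is nonnegative, and it is zero only if no spike is fired. Without a spike, entry value $0$ gives error $1-\kappa'$, and error at most $1$ requires an entry value of modulus at most $4\kappa'$. For a sufficiently small rational $\kappa'>0$, the resulting block $\mathsf{X}$ is therefore a switch at $b_1$ with exactly one nonzero option. Its effect $P$ is a nonzero polynomial with $P(b_1)=0$. Negating $\mathsf{X}$ if necessary makes $P$ positive just to the right of $b_1$.\hfill$\square$

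\end{document}
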